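\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath, amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rML}{\rho_{\mathrm{ML}}}
\newcommand{\rBM}{\rho_{\mathrm{BM}}}
\newcommand{\rlin}{\rho_{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Limits of the maximum likelihood approximation for\\ Bayesian Pauli tomography with the Bures prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fixed dimension, Laplace expansions justify replacing the Bayesian mean of a quantum state by its maximum likelihood (MaxLike) estimate. We determine how good this replacement is for the Bures prior and complete Pauli tomography of many qubits. Each of the $3^n$ settings is measured $N\geq 3^n$ times, on a state whose outcome probabilities are within a factor two of uniform. With high probability, the two estimates are then within $C\sqrt{n4^n/N}$ in trace norm. Once $N$ exceeds a constant times $n4^n$, this order is attained by a single Pauli observable, for suitable full-rank states depending on $N$. If moreover $N$ is polynomial in $2^n$, no algorithm running in time polynomial in $2^n$ improves on this worst-case error by more than a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the maximally mixed state, with between $(10+a)^n$ and $c(a)\,n12^n$ copies in total, MaxLike is consistent, whereas the Bures posterior concentrates on states with a constant fraction of nearly vanishing eigenvalues.
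\end{abstract}

\section{Introduction}

A tomographic record with likelihood $e^{Nf(\rho)}$ and a prior density $\mathbb{P}_0$ on the set $\DD$ of $d\times d$ density matrices define the Bayesian mean
$$
\rBM=\frac{\int_\DD \rho\, e^{Nf(\rho)}\,\mathbb{P}_0(\rho)\,\mathrm d\rho}{\int_\DD e^{Nf(\rho)}\,\mathbb{P}_0(\rho)\,\mathrm d\rho}.
$$
This estimate has strong optimality properties~\cite{BlumeKohout}, but it requires integration in dimension $d^2-1$. The MaxLike estimate $\rML$ only requires the maximization of the concave function $f$. Six and Rouchon~\cite[theorem 3]{SixRouchon} proved that $\rBM=\rML+O(1/N)$, even when $\rML$ is rank deficient, and they expressed the Bayesian variances through a Hessian at $\rML$. They keep $d$ and $f$ fixed, and assume informationally complete data and a non-degenerate maximum. Their leading terms are easy to compute and are the same for all smooth positive priors.

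We ask how much of this remains when the number $n$ of qubits grows. We consider the textbook experiment, where each of the $3^n$ Pauli settings is measured $N$ times on an unknown state $\rho_*$. Of the order of $10^n$ copies suffice to estimate $\rho_*$ in trace norm from this experiment~\cite{Yu}. We take the Bures prior~\cite{Hall,SommersZyczkowski}, the quantum analogue of the Jeffreys prior and one of the usual default choices~\cite{Granade,Lohani}. Its density is integrable, and it is analytic and positive in the interior of $\DD$. The expansions of~\cite{SixRouchon} therefore hold for it whenever $f$ is fixed and $\rML$ has full rank. The density is unbounded near the boundary, however, and for large $n$ this has effects even when the true state is $I/d$.

Recent work on Laplace integrals treats stratified sets of maximizers and positive semidefinite constraints in fixed dimension~\cite{Ievlev}, singular quantum models in fixed dimension~\cite{Yano}, and smooth interior maxima in growing dimension~\cite{Katsevich}. On the computational side, Suess, Rudnicki, Maciel and Gross~\cite{Suess} showed that optimal error regions are NP-hard to compute, a result that leaves room for approximations. The closest work to ours is that of Meiburg~\cite{Meiburg}, who proved NP-hardness of Bayesian estimation for the uniform prior on \emph{pure} states. His reduction chooses both the measurement vectors and the outcomes, and maximizing the likelihood over pure states is itself NP-hard. Here the prior has full support, the measurement is fixed and standard, the outcomes are sampled from a full-rank state, and MaxLike is both tractable and accurate. The idea that a prior which blows up at the boundary can encode a sparsity problem appears, for Dirichlet priors, in the work of Sontag and Roy~\cite{SontagRoy}. For the flat prior the posterior is log-concave, so that the sampling methods of~\cite{LovaszVempala} are available.

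Our results concern true states that we call \emph{spread}, meaning that all outcome probabilities lie between $1/(2d)$ and $2/d$. They are governed by the scale
$$
\eps=\sqrt{n4^n/N}.
$$
Section~\ref{sec:bounds} contains bounds on the Laplace integral. They show that $\|\rBM-\rML\|_1\leq C\eps$ with high probability when $N\geq3^n$ (theorem~\ref{thm:upper}). Section~\ref{sec:noise} treats $\rho_*=I/d$. For $(10/3+a)^n\leq N\leq c(a)\,n4^n$, MaxLike converges and the Bures posterior stays at a constant distance from it (theorem~\ref{thm:noise}). Section~\ref{sec:hard} shows that the bound $C\eps$ is attained, up to a constant, by full-rank states depending on $N$, as soon as $\eps$ is below an absolute constant. For these states, the sign of the error on one fixed Pauli observable decides an instance of 3-SAT (theorem~\ref{thm:hard}). For $N$ polynomial in $d$ in this range, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable correction of MaxLike can therefore gain more than a constant factor in the worst case (corollary~\ref{cor:hard}).

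Both lower bounds come from the same mechanism. The data resolve the eigenvalues of $2^n\rho$ at a scale $\delta$ of order $\sqrt{n(10/3)^n/N}$. Bringing a constant fraction of these eigenvalues down to $\delta$ raises the logarithm of the prior density by an amount of order $d^2\log(1/\delta)$. On the other hand, a Pauli operator with no identity factor is seen by one setting only. Changing its expectation by $s$ shifts every eigenvalue by about $s$, and costs only about $Ns^2$ in log-likelihood. When $\delta/s$ is exponentially small in $n$, the prior can thus move the state by any $s\ll\eps$.

\section{Bounds on Laplace's integral for many qubits}\label{sec:bounds}

Set $d=2^n$ and $D=d^2-1$. Let $(Y_\mu)_{\mu\in\MM}$ be the $6^n$ tensor products of eigenprojectors of $\sigma_x,\sigma_y,\sigma_z$. They form $3^n$ orthonormal bases, the settings. For a Hermitian matrix $H$, set $p_\mu(H)=\Tr(HY_\mu)$, and write $p^*_\mu=p_\mu(\rho_*)$. Each setting is measured on $N$ independent copies of $\rho_*$, the outcome $\mu$ occurs $N_\mu$ times, and
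$$
f(\rho)=\sum_\mu \frac{N_\mu}{N}\log p_\mu(\rho),\qquad \LL(\rho)=N\big(f(\rho)-f(\rho_*)\big).
$$
Throughout this section, $\rho_*$ is spread and $N\geq 3^n$. We assume that $n$ is large. ``With high probability'' means with probability tending to one as $n\to\infty$, uniformly in the admissible $N$ and $\rho_*$. The letter $C$ denotes absolute constants, which may change from line to line. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm.

For $P\in\{I,\sigma_x,\sigma_y,\sigma_z\}^{\otimes n}$, set $c_P(H)=\Tr(HP)$. Let $w_P$ be the number of settings that diagonalize $P$, so that $w_P=3^j$ when $P$ has $j$ identity factors. Then $\sum_P1/w_P=(10/3)^n$. The vectors $p(P)\in\mathbb R^\MM$ are orthogonal, with $|p(P)|^2=dw_P$. Hence the norm defined by
$$
\|H\|_w^2=\sum_Pw_P\,c_P(H)^2=d\,|p(H)|^2
$$
satisfies
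\begin{equation}\label{eq:norms}
\|H\|_1\leq\sqrt d\,\|H\|_2\leq\|H\|_w\leq d^2\|H\|_2,\qquad d\,|p_\mu(H)|\leq(4/3)^{n/2}\|H\|_w .
\end{equation}
We use the standard linear inversion formula (see, e.g., \cite{Guta}). Let $\Omega_\mu$ be obtained from $Y_\mu$ by replacing each tensor factor $Y$ by $Y-I/3$, and let $R(u)=\sum_\mu u_\mu\Omega_\mu$. Since $c_P(\Omega_\mu)=p_\mu(P)/w_P$, we have $R(p(H))=H$, and $p(R(u))$ is the orthogonal projection of $u$ on the range of $p$. In particular $\|R(u)\|_w^2\leq d|u|^2$. Moreover,
\begin{equation}\label{eq:Omega}
\|\Omega_\mu\|_1=1,\qquad\|\Omega_\mu\|_2^2=(5/9)^n,\qquad\|\Omega_\mu\|=(2/3)^n,\qquad\|\Omega_\mu\|_w^2=(4/3)^n .
\end{equation}

For a positive definite matrix $X$ of any size, with eigenvalues $x_j$, set $\beta(X)=\prod_{i,j}(x_i+x_j)^{-1/2}$. Up to normalization, the Bures density is $\mathbb P_0(\rho)=\beta(2^n\rho)$~\cite{Hall,SommersZyczkowski}. We call the eigenvalues $x_1(\rho)\leq\dots\leq x_d(\rho)$ of $2^n\rho$ the \emph{scaled eigenvalues} of $\rho$. There are $2j-1$ pairs of indices with maximum $j$, so
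\begin{equation}\label{eq:J}
\mathbb P_0(\rho)\geq2^{-d^2/2}J(x(\rho)),\qquad\text{where}\quad J(x)=\prod_{j=1}^dx_j^{-(j-1/2)} .
\end{equation}
Note that $\sum_{j\leq k}(j-1/2)=k^2/2$. Volumes are taken in the coordinates $(c_P)_{P\neq I}$. The Laplace integral over $S\subset\DD$ is
$$
\II(S)=\int_Se^{\LL(\rho)}\,\mathbb P_0(\rho)\,\mathrm d\rho ,
$$
and the posterior probability of $S$ is $\II(S)/\II(\DD)$. Finally, we set
\begin{gather*}
h(\rho)^2=\sum_\mu\Big(\sqrt{p_\mu(\rho)}-\sqrt{p^*_\mu}\Big)^2,\qquad V=\prod_{P\neq I}(Nw_P)^{-1/2},\\
\eps=\sqrt{nd^2/N},\qquad\delta=2\sqrt{n(10/3)^n/N},\qquad\eta=1/\sqrt N .
\end{gather*}

The likelihood controls the Hellinger distance $h$, while volumes are easier to compute for $\|\cdot\|_w$. The first lemma relates the two.

\begin{lem}\label{lem:split}
Take $\rho\in\DD$ and $h=h(\rho)$. Then $\rho-\rho_*=H'+H''$, where $\|H'\|_w\leq4h$ and $H''=R(m)/d$ for some $m\in\mathbb Z^\MM$ with $\sum_\mu|m_\mu|\leq10dh^2$. In particular, $\|H''\|_1\leq10h^2$ and $\|\rho-\rho_*\|_1\leq8h$.
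\end{lem}
\begin{proof}
Set $z_\mu=d\,(p_\mu(\rho)-p_\mu^*)$. Since $p^*_\mu\leq2/d$,
$$
d\Big(\sqrt{p_\mu(\rho)}-\sqrt{p^*_\mu}\Big)^2\geq\frac{z_\mu^2}{2(4+|z_\mu|)}\geq\frac{\min(z_\mu^2,|z_\mu|)}{10}.
$$
Let $m_\mu$ be $z_\mu$ rounded towards zero. Both $|m_\mu|$ and $(z_\mu-m_\mu)^2$ are at most $\min(z_\mu^2,|z_\mu|)$. This gives the bound on $m$, and $H'=R(z-m)/d$ satisfies $\|H'\|_w^2\leq10h^2$. The last two claims follow from~\eqref{eq:norms}, \eqref{eq:Omega} and $\min(2,4h+10h^2)\leq8h$.
\end{proof}

Part (ii) of the next lemma is the usual lower bound on the evidence, as in~\cite[lemma 8.1]{GGV}.

\begin{lem}\label{lem:lik}
{\rm(i)} With high probability, $|N_\mu/(Np_\mu^*)-1|\leq1/8$ for all $\mu$, and
$$
\LL(\rho)\leq\sqrt n\,d^2-Nh(\rho)^2/2\qquad\text{for all }\rho\in\DD .
$$
{\rm(ii)} Let $r\geq d/\sqrt N$, and let $B\subset\DD$ be a set of positive volume that does not depend on the data. Assume that $\|\rho-\rho_*\|_w\leq r$ and $\min_\mu p_\mu(\rho)\geq1/(4d)$ on $B$. Then, with high probability, $\II(B)\geq e^{-3Nr^2}\int_B\mathbb P_0$.
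\end{lem}
\begin{proof}
(i) Set $\xi_\mu=N_\mu/(Np^*_\mu)-1$. Since $Np_\mu^*\geq(3/2)^n/2$, Chernoff's bound and a union bound give $\max_\mu|\xi_\mu|\leq1/8$ with high probability. The inequality $\log x\leq(x-1)-(\sqrt x-1)^2$ then yields
\begin{equation}\label{eq:lin}
\LL(\rho)/N\leq\Lambda(\rho-\rho_*)-\tfrac78h(\rho)^2,\qquad\text{where}\quad\Lambda(H)=\sum_\mu\xi_\mu\,p_\mu(H).
\end{equation}
For fixed $H$, the variable $\Lambda(H)$ is a centred sum over independent shots, where a shot with outcome $\mu$ contributes $p_\mu(H)/(Np_\mu^*)$ before centring. Hence
\begin{equation}\label{eq:varLambda}
\mathbb E\,\Lambda(H)^2\leq2\|H\|_w^2/N .
\end{equation}
Summing over an orthonormal basis for $\|\cdot\|_w$, we see that the dual norm satisfies $\mathbb E\|\Lambda\|_*^2\leq2d^2/N$. Thus $16\|\Lambda\|_*^2\leq\sqrt n\,d^2/N$ with high probability.

Next, $|p_\mu(\Omega_\nu)|$ is a product of $n$ factors. A factor is at most $2/3$ if $\mu$ and $\nu$ use the same axis on that qubit, and equals $1/6$ otherwise. The squares of the resulting bounds on the contributions to $\Lambda(\Omega_\nu)$ sum to at most $N(2d/N)^2(4/9+2/36)^n=4d/N$. By Hoeffding's inequality, $\max_\nu|\Lambda(\Omega_\nu)|\leq1/80$ with high probability. Lemma~\ref{lem:split} now gives
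$$
\Lambda(\rho-\rho_*)\leq4h\|\Lambda\|_*+h^2/8\leq\tfrac38h^2+\sqrt n\,d^2/N,
$$
and we conclude with~\eqref{eq:lin}.

(ii) Take $\rho\in B$. Bounding relative entropy by $\chi^2$ gives $\mathbb E\,\LL(\rho)\geq-2Nr^2$. Since $|\log(p_\mu(\rho)/p^*_\mu)|\leq4d\,|p_\mu(\rho)-p_\mu^*|$, the variance of $\LL(\rho)$ is at most $32Nr^2$. Both bounds pass to the average of $\LL$ over $B$ with weight $\mathbb P_0$. By Chebyshev's inequality, this average is at least $-3Nr^2$ with probability at least $1-32/d^2$. Jensen's inequality concludes.
\end{proof}

We now bound the prior mass of a ball. Powers of $d$ may only be lost on the small eigenvalues, since a factor $d^{Cd^2}$ would hide the effect that we want to exhibit.

\begin{lem}\label{lem:ball}
Take $\rho_0\in\DD$ and $0<t\leq2d$. Let $B$ be the set of Hermitian $\rho$ of trace one with $\|\rho-\rho_0\|_2\leq t/d$. Define $y_j(\rho_0,t)=x_j(\rho_0)$ if $x_j(\rho_0)\geq4t$, and $y_j(\rho_0,t)=t/d^2$ otherwise. Then
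$$
\int_{B\cap\DD}\mathbb P_0\leq C^{d^2}\vol(B)\,J\big(y(\rho_0,t)\big).
$$
\end{lem}
\begin{proof}
The claim does not depend on the normalization of volume, so we use the Frobenius volume in the variable $X=2^n\rho$. Set $X_0=2^n\rho_0$ and $x_j=x_j(\rho_0)$.

We first remove the trace constraint. For $1\leq\lambda\leq1+t/d$, the map $(\lambda,X)\mapsto\lambda X$ has Jacobian $\sqrt d\,\lambda^D$, and $\beta(\lambda X)=\lambda^{-d^2/2}\beta(X)$. Since $\|X\|_2\leq d$, our integral is at most $\sqrt d/t$ times the integral of $\beta$ over all positive definite $X$ with $\|X-X_0\|_2\leq2t$.

Let $k$ be the number of $x_j<4t$. In an eigenbasis of $X_0$, write such an $X$ as
$$
X=\begin{bmatrix}A&T\\T^\dag&S\end{bmatrix}
=\begin{bmatrix}I&TS^{-1}\\0&I\end{bmatrix}\begin{bmatrix}\Sigma&0\\0&S\end{bmatrix}\begin{bmatrix}I&TS^{-1}\\0&I\end{bmatrix}^\dag,\qquad\Sigma=A-TS^{-1}T^\dag ,
$$
where $A$ has size $k$. With $S_0=\operatorname{diag}(x_{k+1},\dots,x_d)$, we have $S\geq S_0/2\geq2tI$, $\|T\|\leq2t$ and $0<\Sigma\leq6tI$. The inverse of the triangular factor has norm at most $2$. By the min-max principle, each eigenvalue of $X$ is at least $1/8$ of the corresponding eigenvalue of $\Sigma\oplus S_0$. Thus
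$$
\beta(X)\leq8^{d^2/2}\,\beta(\Sigma)\prod_{j>k}x_j^{-(j-1/2)} .
$$
For fixed $(T,S)$, the map $A\mapsto\Sigma$ is a translation. Weyl's integration formula and the bound $(\lambda_i-\lambda_j)^2/(\lambda_i+\lambda_j)\leq6t$ give
$$
\int_{0<\Sigma\leq6tI}\beta(\Sigma)\,\mathrm d\Sigma=\frac{(2\pi)^{k(k-1)/2}}{\prod_{j\leq k}j!}\int_{[0,6t]^k}\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\prod_i\frac{\mathrm d\lambda_i}{\sqrt{2\lambda_i}}\leq(Ct)^{k^2/2}.
$$
The pair $(T,S)$ ranges in a ball of radius $2t$ and dimension $d^2-k^2$. The volumes $v_j$ of the Euclidean unit balls satisfy $j^{-1/2}\leq v_j/v_{j-1}\leq2$, so $v_{d^2-k^2}\leq2d^{k^2}v_D$. Altogether, our integral is at most $C^{d^2}v_Dt^D(d^2/t)^{k^2/2}\prod_{j>k}x_j^{-(j-1/2)}$, as claimed.
\end{proof}

\begin{thm}\label{thm:upper}
There are absolute constants $M$ and $C$ such that, for $\rho_*$ spread and $N\geq3^n$, the following holds with high probability. The Bures posterior satisfies
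\begin{equation}\label{eq:tail}
\II(\{h>r\})\leq2e^{-Nr^2/3}\,\II(\DD)\qquad\text{for all }r\geq M\eps ,
\end{equation}
and the posterior mean of $\|\rho-\rho_*\|_1$ is at most $C\eps$. Moreover,
$$
\|\rML-\rho_*\|_1\leq12\,n^{-1/4}\eps\qquad\text{and}\qquad\|\rBM-\rML\|_1\leq C\eps .
$$
\end{thm}
\begin{proof}
Let $B(t)=\{\rho\in\DD:\|\rho-\rho_*\|_2\leq t/d\}$ and $Z_0=\eta^DJ\big(\max(x(\rho_*),\eta)\big)$, the maximum being taken entrywise.

The set $\DD$ contains the cube $|c_P|\leq d^{-2}$, and $B(\eta)$ contains $\rho_*+\frac{\eta}{2d}(\DD-\rho_*)$. Hence $\vol B(\eta)\geq\eta^De^{-Cnd^2}$. On $B(\eta)$ we have $x_j(\rho)\leq x_j(\rho_*)+\eta$, $p_\mu(\rho)\geq1/(4d)$ and $\|\rho-\rho_*\|_w\leq d/\sqrt N$. By~\eqref{eq:J} and lemma~\ref{lem:lik}(ii), $\II(\DD)\geq Z_0e^{-Cnd^2}$.

Since $y_j(\rho_*,t)\geq\max(x_j(\rho_*),t)/(4d^2)$, lemma~\ref{lem:ball} gives $\int_{B(t)}\mathbb P_0\leq Z_0\,(t/\eta)^De^{Cnd^2}$ for $\eta\leq t\leq2d$. This extends to larger $t$, because $B(2d)=\DD$. By lemma~\ref{lem:split}, $\{h\leq2r\}\subset B(16dr)$. For $r=u\eps$ with $u\geq1$, lemma~\ref{lem:lik}(i) therefore gives
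$$
\II(\{r<h\leq2r\})\leq\exp\big(-u^2nd^2/2+d^2\log u+Cnd^2\big)\,\II(\DD).
$$
For $u$ larger than an absolute constant $M$, the exponential is at most $e^{-Nr^2/3}$. Summing over $r,2r,4r,\dots$ proves~\eqref{eq:tail}. Finally, $\LL(\rML)\geq0$ implies $h(\rML)^2\leq2\eps^2/\sqrt n$. The remaining claims follow from $\|\rho-\rho_*\|_1\leq8h(\rho)$.
\end{proof}

Inside $\{h\leq M\eps\}$ we need estimates that lose only $e^{o(nd^2)}$. We will use the matrix Bernstein inequality~\cite[theorem 1.4]{Tropp}. If $Z_i$ are independent centred Hermitian $d\times d$ matrices with $\|Z_i\|\leq b$ and $\|\sum_i\mathbb EZ_i^2\|\leq v$, then
\begin{equation}\label{eq:Bernstein}
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\geq t\Big)\leq2d\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\end{equation}

\begin{lem}\label{lem:fine}
{\rm(i)} With high probability, every non-empty measurable $S\subset\{h\leq M\eps\}$ satisfies
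$$
\II(S)\leq V\exp\Big(C\sqrt n\,d^2-\frac N2\inf_Sh^2\Big)\sup_{\rho\in S}J\big(y(\rho,\eta)\big).
$$
{\rm(ii)} Assume $\delta\leq1/12$. Let $\rho_1\in\DD$ not depend on the data, with $x_1(\rho_1)\geq\delta$ and $\min_\mu p_\mu(\rho_1)\geq1/(3d)$. With high probability,
$$
\II(\DD)\geq V\exp\big(-7d^2-6N\|\rho_1-\rho_*\|_w^2\big)\,J\big(x(\rho_1)+\delta\big).
$$
\end{lem}
\begin{proof}
(i) Take a maximal $\eta/d$-separated subset of $S$ for $\|\cdot\|_2$. In the hyperplane of trace one, the balls of radius $\eta/d$ around its points cover $S$, and the open balls of half this radius are disjoint. By~\eqref{eq:norms} and lemma~\ref{lem:split}, all these balls lie in the union of the sets
$$
\big\{\rho:\ \Tr\rho=1,\ \|\rho-\rho_*-R(m)/d\|_w\leq(4M+1)\eps\big\},\qquad m\in\mathbb Z^\MM,\quad\sum_\mu|m_\mu|\leq10dM^2\eps^2 .
$$
Each of these sets has volume at most $Vv_D\big((4M+1)\sqrt n\,d\big)^D\leq V(Cn)^{d^2}$. Their number is at most $(2\cdot6^n+1)^{10dM^2\eps^2}$, which is $e^{o(d^2)}$ because $2^n\eps^2\leq n(8/3)^n$. The covering balls thus have total volume at most $V(Cn)^{d^2}$. We apply lemma~\ref{lem:ball} to each of them and bound $e^\LL$ on $S$ by lemma~\ref{lem:lik}(i).

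(ii) Consider the box of traceless $G$ with $|c_P(G)|\leq(Nw_P)^{-1/2}$ for all $P\neq I$. It has volume $2^DV$, and $\|G\|_w\leq d/\sqrt N$ on it. For $G$ uniform in this box, apply~\eqref{eq:Bernstein} to $2^nG=\sum_Pc_P(G)P$, with $v=(10/3)^n/N$ and $b=N^{-1/2}$. Since $\delta^2=4nv$ and $b\delta=o(v)$, at least half of the box satisfies $\|2^nG\|\leq\delta$. The corresponding matrices $\rho=\rho_1+G$ are states with $p_\mu(\rho)\geq1/(4d)$ and $x_j(\rho)\leq x_j(\rho_1)+\delta$. We conclude by~\eqref{eq:J} and lemma~\ref{lem:lik}(ii), with $r=\|\rho_1-\rho_*\|_w+d/\sqrt N$.
\end{proof}

For the flat prior $\mathbb P_0=1$, the bound~\eqref{eq:J} and lemma~\ref{lem:ball} hold trivially with $J$ replaced by $1$. The same is then true of theorem~\ref{thm:upper} and lemma~\ref{lem:fine}. If $\delta\leq\min(x_1(\rho_*),1/12)$, we can take $\rho_1=\rho_*$ and $S=\{n^{-1/5}\eps<h\leq M\eps\}$. This shows that the flat-prior mean is within $o(\eps)$ of $\rho_*$ and of $\rML$ in trace norm. The states of section~\ref{sec:hard} satisfy this condition, so the deviations of order $\eps$ found there are due to the Bures prior.

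\section{Application to the maximally mixed state}\label{sec:noise}

By theorem~\ref{thm:upper}, the Bures posterior is consistent in trace norm when $N/(n4^n)\to\infty$. This order cannot be lowered, even at the centre of $\DD$. As is usual for lower bounds on posterior contraction (see, e.g., \cite{Castillo}), the proof compares the mass near the true state with the mass near a competitor.

\begin{thm}\label{thm:noise}
For every $a>0$ there is $c>0$ with the following property. Let $\rho_*=I/d$, fix $\theta\in(0,1/2]$, and assume
$$
(10/3+a)^n\leq N\leq c\,n4^n .
$$
Then, with high probability, $\|\rML-\rho_*\|_1\leq e^{-cn}$, whereas the Bures posterior gives probability at least $1-e^{-cnd^2}$ to the states having more than $cd$ eigenvalues below $\theta/d$. All these states satisfy $\|\rho-\rho_*\|_1\geq c$.
\end{thm}
\begin{proof}
There is $\gamma=\gamma(a)>0$ such that $\delta\leq e^{-\gamma n}$ for large $n$. Set
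$$
A=\tfrac1{\sqrt3}(\sigma_x+\sigma_y+\sigma_z)\otimes\sigma_z^{\otimes(n-1)},\qquad\rho_1=\big(I+(1-\delta)A\big)/d .
$$
Then $\|\rho_1-\rho_*\|_w\leq1$ and $p_\mu(\rho_1)\geq(1-1/\sqrt3)/d$. Half of the scaled eigenvalues of $\rho_1$ equal $\delta$, and the others equal $2-\delta$. Lemma~\ref{lem:fine}(ii) gives
$$
\II(\DD)\geq V\exp\big(nd^2(\gamma/8-6c-o(1))\big).
$$
Let $S$ be the set of states with $h\leq M\eps$ and at most $cd$ scaled eigenvalues below $\theta$. On $S$, we have $y_j(\rho,\eta)\geq\theta$ for $j>cd$, and $y_j(\rho,\eta)\geq\eta/d^2\geq d^{-4}$ for all $j$. Lemma~\ref{lem:fine}(i) gives
$$
\II(S)\leq V\exp\big(nd^2(2c^2+o(1))\big).
$$
Together with~\eqref{eq:tail}, this proves the claim on the posterior when $c$ is small enough. A state with more than $cd$ eigenvalues below $1/(2d)$ satisfies $\|\rho-I/d\|_1\geq c$, because $\rho-I/d$ is traceless.

For the claim on MaxLike, we compare $\rML$ with the linear inversion estimate $\rlin=\sum_\mu(N_\mu/N)\Omega_\mu=I/d+R(\xi)/d$, where $\xi$ is as in the proof of lemma~\ref{lem:lik}. It has trace one. The matrix $R(\xi)$ is a centred sum over shots of the terms $2^n\Omega_\mu/N$, and $\sum_\mu\Omega_\mu^2=(5/3)^nI$. Thus~\eqref{eq:Bernstein} applies with $v=(10/3)^n/N$ and $b=2(4/3)^n/N$. With high probability $\|R(\xi)\|\leq\delta$, so that $\rlin\in\DD$ and $\|\rlin-I/d\|_1\leq\delta$.

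Let $\zeta=p(R(\xi))$ be the projection of $\xi$ on the range of $p$. Since $p_\nu(\Omega_\mu)=p_\mu(\Omega_\nu)$, we have $\zeta_\nu=\Lambda(\Omega_\nu)$. By~\eqref{eq:Omega} and~\eqref{eq:varLambda}, the variance of this sum and the moduli of its terms are all at most $2(4/3)^n/N$. Also $\mathbb E\xi_\mu^2\leq d/N$. The scalar Bernstein inequality and Markov's inequality give, with high probability,
$$
\max_\nu|\zeta_\nu|\leq n\sqrt{(4/3)^n/N}=o(1),\qquad|\xi|^2/d\leq n6^n/N .
$$
Take a traceless $H$ with $\|H\|_w=r_0:=\frac14(3/4)^{n/2}$, and set $z=2^np(H)$. Then $|z|^2=2^nr_0^2$, and $\max_\mu|z_\mu|\leq1/4$ by~\eqref{eq:norms}. Using $\log(1+t)\leq t-t^2/4$ for $|t|\leq1/2$, we get
$$
f(\rlin+H)-f(\rlin)=\frac1d\sum_\mu(1+\xi_\mu)\log\Big(1+\frac{z_\mu}{1+\zeta_\mu}\Big)\leq\frac1d\sum_\mu\frac{1+\xi_\mu}{1+\zeta_\mu}\,z_\mu-\frac{r_0^2}6 .
$$
Entrywise, $\frac{1+\xi}{1+\zeta}=1+(\xi-\zeta)-(\xi-\zeta)\frac{\zeta}{1+\zeta}$, and the first two vectors are orthogonal to $z$. The linear term is therefore at most $2n^{3/2}8^{n/2}r_0/N$. This is $o(r_0^2)$, since $\sqrt{32/3}<10/3$. Hence $f(\rlin+H)<f(\rlin)$ for all such $H$, and concavity gives $\|\rML-\rlin\|_w<r_0$. Thus $\|\rML-I/d\|_1\leq\delta+r_0$, which is at most $e^{-cn}$ for $c$ small enough.
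\end{proof}

In this range of $N$, the approximations of the mean and of the variance in~\cite{SixRouchon} cannot both be accurate. Indeed, the proof gives $p_\mu(\rML)\leq2/d$ and $N_\mu/N\geq7/(8d)$. The quadratic form in~\cite[theorem 3]{SixRouchon} is therefore at least $\|\cdot\|_w^2/5$ on its tangent space, and the variances that it predicts for the $4^n$ Pauli observables sum to at most $5(10/3)^n/N\to0$. By theorem~\ref{thm:noise}, the posterior mean of $\sum_Pc_P(\rho-\rML)^2$ stays above $c^2/2$.

\section{Application to the computation of the Bayesian mean}\label{sec:hard}

We now construct states for which lowering as many eigenvalues as possible amounts to finding a large independent set in a graph. The graph is first encoded in linear inequalities. The unknowns of these inequalities are then identified with the expectations of Pauli operators without identity factors. Finally, random subspaces prevent the other weakly measured directions from lowering many eigenvalues.

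\paragraph{The inequalities.}
By H{\aa}stad's theorem~\cite{Hastad}, a 3-SAT instance can be transformed in polynomial time into a formula with $m$ clauses of three literals, with the following property. If the instance is satisfiable, so is the formula; otherwise no assignment satisfies more than $0.9m$ clauses. By repeating clauses, we may assume that $m$ is at least the size of the instance.

Join two occurrences of literals when they share a clause or contradict each other. The independence number of this graph is the largest number of simultaneously satisfiable clauses. Fix $j$ with $0.9^j\leq1/1800$ and take the $j$th lexicographic power of the graph, which raises the independence number to the power $j$. Let $\ell$ be the least integer with $2^\ell>(3m)^j$. Add vertices adjacent to all others until the vertex set can be identified with $\cA=\FF^\ell\setminus\{0\}$. Choose $\cA_0\subset\cA$ of size $\lfloor m^j/30\rfloor$. The independence number of the resulting graph is
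\begin{equation}\label{eq:gap}
\text{at least }30|\cA_0|\text{ in the satisfiable case,}\qquad\text{at most }|\cA_0|/30\text{ otherwise.}
\end{equation}
Moreover, $\alpha:=|\cA_0|/2^{\ell+3}$ is at least the absolute constant $\alpha_0=3^{-j}/960$.

In $\FF^{2\ell}\setminus\{0\}$, choose a set $\cB$ of size $4^\ell/2$. Outside $\cB$, choose distinct non-zero labels $b_{aa'}$ for the edges $(a,a')$, each edge being given one orientation. The unknowns are real functions $\phi$ on $\FF^\ell$ and $\psi$ on $\FF^{2\ell}$, and the inequalities are
\begin{align}
\pm\phi(0)\pm\psi(0)&\leq20&&\text{(all four signs)},\label{eq:c0}\\
\pm\phi(0)+\psi(b)&\leq1&&(b\in\cB),\label{eq:c1}\\
\pm(\phi(a)-\psi(0))&\leq2&&(a\in\cA),\label{eq:c2}\\
\phi(a)+\psi(b_{aa'})\leq8,\qquad\phi(a')-\psi(b_{aa'})&\leq8&&((a,a')\text{ an edge}),\label{eq:c3}\\
\phi(a)+\psi(b)&\leq11&&(a\in\cA,\ b\in\cB),\label{eq:c4}\\
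-\phi(a)+\psi(b)&\leq11&&(a\in\cA_0,\ b\in\cB).\label{eq:c5}
\end{align}
Consider the group of the $q=4\cdot8^\ell$ indices $\omega=(\tau,\tau',a,b)\in\{\pm1\}^2\times\FF^\ell\times\FF^{2\ell}$, and set
\begin{equation}\label{eq:F}
F(\omega)=\tau\phi(a)+\tau'\psi(b).
\end{equation}
Distinct inequalities involve distinct indices. The system thus reads $F(\omega)\leq g(\omega)$ for $\omega$ in a set $\cC$, with $1\leq g\leq20$. We call $\omega\in\cC$ \emph{active} if $g(\omega)-F(\omega)<1$, and we denote by $\bar\phi$ the average of $\phi$ over $\FF^\ell$.

\begin{lem}\label{lem:LP}
Set $(\varsigma,\alpha_1)=(1,30\alpha)$ in the satisfiable case, and $(\varsigma,\alpha_1)=(-1,\alpha)$ otherwise.

{\rm(i)} The system has a solution with $|F|\leq20$ everywhere and with at least $\alpha_1q$ equalities.

{\rm(ii)} If $F\leq g+1/4$ on $\cC$ and $\varsigma\bar\phi<4$, then at most $(\alpha_1/30+o(1))\,q$ indices are active, as $\ell\to\infty$.
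\end{lem}
\begin{proof}
Note that $|\cA_0||\cB|=\alpha q$.

(i) Take $\phi(0)=0$, $\psi=1$ on $\cB$, $\psi(b_{aa'})=(\phi(a')-\phi(a))/2$, and $\psi=0$ on unused non-zero labels. In the satisfiable case, take $\phi=10$ on a maximum independent set, $\phi=6$ on the rest of $\cA$, and $\psi(0)=8$. Then~\eqref{eq:c4} is an equality whenever $a$ is in the independent set. In the other case, take $\phi=-10$ on $\cA$ and $\psi(0)=-10$. Then~\eqref{eq:c5} is always an equality. All the inequalities hold in both cases.

(ii) There are only $O(4^\ell)=o(q)$ inequalities in~\eqref{eq:c0}--\eqref{eq:c3}. With the tolerance $1/4$, they imply $|\phi(0)|\leq21$, $\psi\leq1.25$ on $\cB$, $|\phi(a)-\phi(a')|\leq4.5$ for all $a,a'\in\cA$, and $\phi(a)+\phi(a')\leq16.5$ on edges.

An active inequality~\eqref{eq:c4} forces $\phi(a)>8.75$. The vertices concerned thus form an independent set, and if there is at least one, then $\bar\phi\geq4$ for large $\ell$. In the same way, an active inequality~\eqref{eq:c5} forces $\bar\phi\leq-4$. In the satisfiable case, the assumption excludes~\eqref{eq:c4}, and~\eqref{eq:c5} contributes at most $\alpha q$ active indices. In the other case it excludes~\eqref{eq:c5}, and~\eqref{eq:c4} contributes at most $\alpha q/30$ by~\eqref{eq:gap}.
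\end{proof}

\paragraph{The Pauli operators.}
The characters of the index group are $\chi(\omega)=\tau^u\tau'^{\,u'}(-1)^{\hat a\cdot a+\hat b\cdot b}$, with $\chi=(u,u',\hat a,\hat b)\in\FF^{2+3\ell}$. The functions~\eqref{eq:F} form the span of
$$
\mathcal U=\{(1,0,\hat a,0):\hat a\in\FF^\ell\}\cup\{(0,1,0,\hat b):\hat b\in\FF^{2\ell}\}.
$$
Set $n=1200\ell$. Then $d$ is polynomial in the size of the instance, and $q=4\cdot2^{n/400}$. Let $\Gamma:\FF^{2\ell}\to\FF^{n/6}$ be a linear map that sends every non-zero vector to a word with at least $n/24$ ones. A uniformly random map has this property with probability at least $1-4^\ell e^{-n/48}$, and the property can be checked in polynomial time. We view $\FF^\ell$ as a subspace of $\FF^{2\ell}$.

Split the qubits into three groups of $n/6$ pairs. Let $P_\chi$ act on the $i$th pair of each group as $(\sigma_x\otimes\sigma_x)^e(\sigma_z\otimes\sigma_z)^{e'}$, where $(e,e')\in\FF^2$ equals
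$$
(u+u',\,0),\qquad(u',\,u+\Gamma(\hat b)_i),\qquad(u,\,u'+\Gamma(\hat a)_i)
$$
in the first, second and third group respectively. Each $P_\chi$ is a Pauli operator up to sign. Since $\sigma_x\otimes\sigma_x$ and $\sigma_z\otimes\sigma_z$ commute, $\chi\mapsto P_\chi$ is a group representation. It is traceless for $\chi\neq0$, because the exponents determine $\chi$. The matrices $E_\omega=q^{-1}\sum_\chi\chi(\omega)P_\chi$ are therefore mutually orthogonal projectors of rank $d/q$, with sum $I$.

If $\chi\in\mathcal U$, no pair has $(e,e')=(0,0)$. If $u=u'$, all pairs of the first group do. If $(u,u')=(1,0)$ and $\hat b\neq0$, at least $n/24$ pairs of the second group do, and the remaining case is symmetric. Thus
\begin{equation}\label{eq:weights}
w_{P_\chi}=1\quad\text{for }\chi\in\mathcal U,\qquad w_{P_\chi}\geq3^{n/12}\quad\text{for }\chi\notin\mathcal U .
\end{equation}
The observable of interest does not depend on the graph:
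$$
W=P_{(1,0,0,0)}=\sigma_x^{\otimes n/3}\otimes\sigma_z^{\otimes n/3}\otimes\sigma_x^{\otimes n/3}.
$$

\paragraph{The true state.}
Let $\kappa\leq1/4$ be a power of $1/2$, to be fixed later independently of $n$. For each $\omega\in\cC$, let $\Pi_\omega$ be the projector on a uniformly random subspace of dimension $\kappa d/q$ of the range of $E_\omega$, these choices being independent. Set $\Pi=\sum_{\omega\in\cC}\Pi_\omega$, and let $K\leq\kappa d$ be its rank. For $0<s\leq1/120$, define
\begin{equation}\label{eq:state}
2^n\rho_*=\lambda\,(I-\Pi)+s\sum_{\omega\in\cC}g(\omega)\,\Pi_\omega ,
\end{equation}
where $\lambda\in[1,4/3]$ is determined by $\Tr\rho_*=1$. This state has full rank. For Hermitian $H$, set
$$
H^\circ=H-\frac qd\sum_\omega\Tr(HE_\omega)\,E_\omega .
$$
We have $\|H^\circ\|_2\leq\|H\|_2$ and $\|H^\circ\|_1\leq2\|H\|_1$.

\begin{lem}\label{lem:random}
With high probability over the subspaces, $\rho_*$ is spread and
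\begin{align}
\big|\Tr\big((\Pi_\omega-\kappa E_\omega)\Omega_\mu\big)\big|&\leq n\sqrt{q/d}\,(5/9)^{n/2}&&\text{for all }\omega\in\cC,\ \mu\in\MM,\label{eq:r1}\\
\|\Pi H^\circ\Pi\|_1&\leq3\kappa^{3/2}\|H\|_w&&\text{for all Hermitian }H.\label{eq:r2}
\end{align}
\end{lem}
\begin{proof}
Each $\Pi_\omega$ is the conjugate of a fixed projector by a Haar unitary of size $d'=d/q$. We use the concentration inequality of~\cite[theorem 5.17]{Meckes}. If a function of independent Haar unitaries of size $d'$ is $L_0$-Lipschitz for the $\ell^2$-sum of the Frobenius distances, then it exceeds its mean by $t$ with probability at most $\exp(-(d'-2)t^2/(24L_0^2))$.

The function $\Tr(\Pi Y_\mu)$ is $2$-Lipschitz and has mean at most $1/4$. With high probability it is at most $1/2$ for all $\mu$, and then $\rho_*$ is spread. The trace in~\eqref{eq:r1} is centred and $2\|\Omega_\mu\|_2$-Lipschitz. Each of the at most $6^nq$ bounds~\eqref{eq:r1} thus fails with probability at most $2e^{-n^2/100}$.

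Now fix $H$ with $\sqrt d\,\|H\|_2\leq1$. For $\omega\neq\omega'$, independence gives $\mathbb E\|\Pi_\omega H^\circ\Pi_{\omega'}\|_2^2=\kappa^2\|E_\omega H^\circ E_{\omega'}\|_2^2$. The diagonal blocks of $H^\circ$ are traceless. Writing $\mathbb E(\Pi_\omega\otimes\Pi_\omega)$ as a combination of the identity and the swap, we obtain
$$
\mathbb E\|\Pi_\omega H^\circ\Pi_\omega\|_2^2=\frac{\kappa(\kappa d'^2-1)}{d'^2-1}\|E_\omega H^\circ E_\omega\|_2^2\leq\kappa^2\|E_\omega H^\circ E_\omega\|_2^2 .
$$
Since $\Pi$ has rank at most $\kappa d$, it follows that $\mathbb E\|\Pi H^\circ\Pi\|_1\leq\kappa^{3/2}$. By H\"older's inequality, $\|\Pi H^\circ\Pi\|_1$ is a $4/\sqrt d$-Lipschitz function of the unitaries. It therefore exceeds $\frac54\kappa^{3/2}$ with probability at most $\exp(-\kappa^3d^2/(Cq))$.

Let $\mathcal W$ be the real span of the Pauli operators with $w_P\leq1.1^n$. Its dimension is at most $1.1^n\sum_P1/w_P=(11/3)^n=o(d^2/q)$. Its unit ball for $\sqrt d\,\|\cdot\|_2$ has a $1/2$-net of size at most $5^{\dim\mathcal W}$. A union bound over this net shows that, with high probability, $\|\Pi H^\circ\Pi\|_1\leq\frac52\kappa^{3/2}\sqrt d\,\|H\|_2$ on all of $\mathcal W$. On the orthogonal complement of $\mathcal W$, we have $\|\Pi H^\circ\Pi\|_1\leq\sqrt d\,\|H\|_2\leq1.1^{-n/2}\|H\|_w$. Adding the two bounds gives~\eqref{eq:r2}.
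\end{proof}

The next lemma bounds the number of small eigenvalues of any state close to $\rho_*$. The state need not commute with the $E_\omega$. We write $k(\rho)$ for the number of scaled eigenvalues of $\rho$ below $s/4$.

\begin{lem}\label{lem:rigid}
Assume the conclusions of lemma~\ref{lem:random}, and take $\rho\in\DD$.

{\rm(i)} At most $K+300\,d\,h(\rho)^2$ scaled eigenvalues of $\rho$ are below $1/2$.

{\rm(ii)} Fix $L>0$. For $n$ large, if $h(\rho)\leq Ls$ and $\varsigma\Tr((\rho_*-\rho)W)<4s$, then
$$
k(\rho)\leq\kappa d\,\Big(\frac{\alpha_1}{30}+C_1L\sqrt\kappa+C_1L^2\frac s\kappa+o(1)\Big),
$$
where $C_1$ is an absolute constant and the $o(1)$ is uniform in $\rho$ and $s$.
\end{lem}
\begin{proof}
Write $h=h(\rho)$, $X=2^n\rho$, $Q=I-\Pi$, and $H=\rho-\rho_*=H'+H''$ as in lemma~\ref{lem:split}. Then
\begin{equation}\label{eq:sizes}
\|2^nH'\|_2^2\leq16dh^2,\qquad\|2^nH''\|_1\leq10dh^2 .
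\end{equation}

(i) By~\eqref{eq:sizes}, the matrices $2^nQH'Q$ and $2^nQH''Q$ have at most $256dh^2$ and $40dh^2$ eigenvalues below $-1/4$, respectively. Hence $\langle v,Xv\rangle\geq|v|^2/2$ on a subspace $\mathcal V_1$ of codimension at most $300dh^2$ in the range of $Q$. The min-max principle gives the claim.

(ii) Define $F(\omega)=-s^{-1}\sum_{\chi\in\mathcal U}\chi(\omega)\Tr(HP_\chi)$. This function has the form~\eqref{eq:F}, with $\bar\phi=-\Tr(HW)/s$, so that $\varsigma\bar\phi<4$. We first show that it nearly satisfies the inequalities.

The sum of $|p_\mu(H)|$ over the outcomes of one setting is at most twice the square root of the contribution of that setting to $h^2$. Each $P$ is measured by $w_P$ settings. Therefore
$$
|\Tr(HP)|\leq2h/\sqrt{w_P},\qquad\sum_\mu|p_\mu(H)|\leq2\cdot3^{n/2}h .
$$
The first bound and~\eqref{eq:weights} give, for all $\omega$,
\begin{equation}\label{eq:block}
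\big|q\Tr(HE_\omega)+sF(\omega)\big|\leq2qh\,3^{-n/24}=o(s).
\end{equation}
The second bound, \eqref{eq:r1} and the identity $H=\sum_\mu p_\mu(H)\Omega_\mu$ give, for $\omega\in\cC$,
$$
\frac q\kappa\,\big|\Tr\big(H(\Pi_\omega-\kappa E_\omega)\big)\big|\leq\frac{2nh}\kappa\,q^{3/2}(5/6)^{n/2}=o(s).
$$
Consequently
$$
0\leq\frac q\kappa\Tr(\rho\,\Pi_\omega)=s\,\big(g(\omega)-F(\omega)+o(1)\big)\qquad\text{for all }\omega\in\cC .
$$
Thus lemma~\ref{lem:LP}(ii) applies to $F$. The ranks of the $\Pi_\omega$ with $\omega$ active sum to at most $\kappa d\,(\alpha_1/30+o(1))$.

Let $\Pi'$ be the sum of the other $\Pi_\omega$. By~\eqref{eq:state} and~\eqref{eq:block},
$$
\Pi'X\Pi'=\sum_{\omega\in\cC\text{ inactive}}\big(sg(\omega)+q\Tr(HE_\omega)\big)\Pi_\omega+2^n\Pi'H^\circ\Pi'\geq\frac{3s}4\Pi'+2^n\Pi'H^\circ\Pi' .
$$
By~\eqref{eq:r2} applied to $H'$, the last matrix has trace norm at most $(12\kappa^{3/2}h+20h^2)\,d$. Hence $\langle u,Xu\rangle\geq s|u|^2/2$ on a subspace of codimension at most $4d\,(12\kappa^{3/2}h+20h^2)/s$ in the range of $\Pi'$.

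Let $\mathcal V_0$ consist of the vectors of this subspace that are orthogonal to the eigenvectors of $2^nH'$ and of $2^nH''$ with eigenvalues of modulus above $\sqrt s/8$. By~\eqref{eq:sizes}, this costs at most $Cdh^2/s$ further dimensions. Since $Q\rho_*\Pi'=0$, we have, for $u\in\mathcal V_0$ and $v\in\mathcal V_1$,
$$
2|\langle v,Xu\rangle|=2|\langle v,2^nHu\rangle|\leq\frac{\sqrt s}2|u||v|\leq\frac s4|u|^2+\frac14|v|^2 .
$$
The quadratic form of $X$ is thus at least $s/4$ on the unit vectors of $\mathcal V_0\oplus\mathcal V_1$. So $k(\rho)$ is at most the codimension of this space, which is at most $\kappa d\,(\alpha_1/30+o(1))+Cd\,(\kappa^{3/2}h+h^2)/s$. We conclude with $h\leq Ls$.
\end{proof}

\begin{thm}\label{thm:hard}
There are absolute constants $\kappa,c,\eps_0>0$ with the following property. Take a 3-SAT instance, the associated $n$, and any $N$ such that $\eps=\sqrt{n4^n/N}\leq\eps_0$. Let $\rho_*$ be the random full-rank state~\eqref{eq:state} with $s=c\eps$, and measure each Pauli setting $N$ times. With high probability over $\rho_*$ and the data, $\rho_*$ is spread, $\|\rML-\rho_*\|_1=o(\eps)$, and the Bayesian mean for the Bures prior satisfies
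\begin{align*}
\Tr(\rBM W)&\leq\Tr(\rho_*W)-3c\eps&&\text{if the instance is satisfiable,}\\
\Tr(\rBM W)&\geq\Tr(\rho_*W)+3c\eps&&\text{otherwise.}
\end{align*}
In particular, $|\Tr((\rBM-\rML)W)|\geq2c\eps$ in both cases.
\end{thm}
\begin{proof}
The constants are chosen in the following order. Set $L=1600/\alpha_0$. Choose $\kappa$ with $C_1L\sqrt\kappa\leq\alpha_0/90$. Set $c=\kappa\alpha_0/400$, so that $Ls=4\kappa\eps$. Choose $\eps_0\leq1$ with $C_1L^2c\eps_0/\kappa\leq\alpha_0/90$ and $300M^2\eps_0^2\leq\kappa$.

We condition on subspaces satisfying lemma~\ref{lem:random}. The results of section~\ref{sec:bounds} then apply, and theorem~\ref{thm:upper} gives the claim on $\rML$. Set
$$
Z=V\,s^{-K^2/2},\qquad T=\kappa^2nd^2 .
$$

We start with a lower bound on $\II(\DD)$. We have $s/\delta=\frac c2(6/5)^{n/2}\geq e^{n/12}$ for large $n$. With the solution $F$ of lemma~\ref{lem:LP}(i), define
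$$
\rho_1=\rho_*-\frac{s-\delta}d\sum_\omega F(\omega)E_\omega .
$$
This matrix has trace one, and $p_\mu(\rho_1)\geq(1/2-20s)/d\geq1/(3d)$. On the range of $\Pi_\omega$, its scaled eigenvalue is $(s-\delta)(g(\omega)-F(\omega))+\delta g(\omega)$. This lies in $[\delta,40s]$, and it is at most $20\delta$ when $F(\omega)=g(\omega)$. So at least $\alpha_1\kappa d$ scaled eigenvalues are at most $20\delta$. On the range of $I-\Pi$, the scaled eigenvalues lie in $[1/2,2]$. Hence
$$
J(x(\rho_1)+\delta)\geq C^{-d^2}s^{-K^2/2}(s/\delta)^{(\alpha_1\kappa d)^2/2}.
$$
By~\eqref{eq:weights} and Parseval's identity, $\|\rho_1-\rho_*\|_w^2\leq400s^2$, so that $6N\|\rho_1-\rho_*\|_w^2\leq0.015\,\alpha_0^2T$. Since $\alpha_1\geq\alpha_0$ and $1/24-0.015>1/50$, lemma~\ref{lem:fine}(ii) gives
\begin{equation}\label{eq:low}
\II(\DD)\geq Z\,e^{\alpha_1^2T/50}.
\end{equation}

We turn to upper bounds. Take $\rho$ with $h(\rho)\leq M\eps$, and set $K'=K+300M^2\eps^2d\leq2\kappa d$. By lemma~\ref{lem:rigid}(i), $k(\rho)\leq K'$. For large $n$, we have $4\eta\leq s/4$ and $\eta/d^2\geq s\,d^{-4}$. Thus $y_j(\rho,\eta)$ is at least $1/2$ for $j>K'$, at least $s/4$ for $j>k(\rho)$, and at least $s\,d^{-4}$ for all $j$. Moreover, $(K'^2-K^2)\log(1/s)\leq Cd^2\eps^2\log(1/(c\eps))\leq Cd^2$. Therefore
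$$
J(y(\rho,\eta))\leq s^{-K^2/2}\exp\big(2nk(\rho)^2+Cd^2\big).
$$
By lemma~\ref{lem:fine}(i), every non-empty measurable $S\subset\{h\leq M\eps\}$ satisfies
\begin{equation}\label{eq:up}
\II(S)\leq Z\exp\Big(2n\sup_Sk^2-\frac N2\inf_Sh^2+o(T)\Big).
\end{equation}
We apply this to two sets.
\begin{itemize}
\item On $S_1=\{4\kappa\eps<h\leq M\eps\}$, we have $2nk^2\leq8T\leq Nh^2/2$. Hence $\II(S_1)\leq Ze^{o(T)}$.
\item On $S_2=\{h\leq\min(4\kappa,M)\eps,\ \varsigma\Tr((\rho_*-\rho)W)<4s\}$, lemma~\ref{lem:rigid}(ii) and the choice of the constants give $k\leq\kappa d\,\alpha_1/15$. Hence $\II(S_2)\leq Ze^{\alpha_1^2T/100}$.
\end{itemize}
By~\eqref{eq:low}, both sets have posterior probability $o(1)$. We have $|\Tr((\rho_*-\rho)W)|\leq8h(\rho)$ by lemma~\ref{lem:split}. With~\eqref{eq:tail}, it follows that $S_1\cup S_2\cup\{h>M\eps\}$ has posterior probability $o(1)$ and contributes $o(\eps)$ to the posterior mean of $\varsigma\Tr((\rho_*-\rho)W)$. Outside this set the same quantity is at least $4s$. Its posterior mean is therefore at least $3s=3c\eps$ for large $n$.
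\end{proof}

\begin{cor}\label{cor:hard}
Let $c$ and $\eps_0$ be as in theorem~\ref{thm:hard}. Let $N=N(n)$ be computable in time $2^{O(n)}$, with $n4^n/\eps_0^2\leq N\leq2^{O(n)}$. Assume that a randomized algorithm receives the counts $(N_\mu)$, runs in time $2^{O(n)}$, and approximates the Bures mean $\Tr(\rBM W)$ within $c\sqrt{n4^n/N}$. Assume that, for every $n$ divisible by three and every full-rank spread $\rho_*$, it succeeds with probability at least $2/3$ over the data and its own randomness. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{cor}
\begin{proof}
Given a 3-SAT instance, draw $\rho_*$ and the counts as in theorem~\ref{thm:hard}. Run the algorithm, and answer ``satisfiable'' if its output is below $\Tr(\rho_*W)$. With probability at least $2/3-o(1)$, this answer is correct and the comparison has a margin of at least $2c\eps$. Both $d$ and $3^nN$ are polynomial in the size of the instance, and the random subspaces are spanned by Gaussian vectors. Computing with polynomially many digits changes the law of the counts by $o(1)$ in total variation, and changes $\Tr(\rho_*W)$ by $o(\eps)$ with high probability. The procedure thus runs in polynomial time and has bounded error.
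\end{proof}

For $N=\lceil n4^n/\eps_0^2\rceil$, the accuracy excluded by corollary~\ref{cor:hard} is an absolute constant, and the states~\eqref{eq:state} have a bounded condition number. For every $N$ in theorem~\ref{thm:hard}, the Bayesian mean of $W$ is off by a constant multiple of $\sqrt n\,2^n$ times the sampling error $N^{-1/2}$ of a direct measurement of $W$. This does not contradict~\cite{SixRouchon}, where $f$ is fixed as $N$ grows: the smallest scaled eigenvalues of~\eqref{eq:state} are of order $\eps$.

\section{Concluding remark}

For the Bures prior and spread states, the worst-case distance between the Bayesian mean and MaxLike is of order $\sqrt{n4^n/N}$ once this quantity is small. For $N$ polynomial in $d$, reducing it by more than a constant factor is as hard as 3-SAT. These statements are asymptotic in $n$, and our constants say nothing about the few qubits of present experiments. We have not proved the upper bound for states that are not spread, nor hardness when $N$ is much smaller than $n4^n$. The lower bounds use the fact that some Pauli operators are measured exponentially less often than a typical one. It would be interesting to know whether anything similar happens for isotropic schemes such as mutually unbiased bases.

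\end{document}
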